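# The Optimal Approximation Factor of $k$-Wise Comparisons in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given densities $q_1,\dots,q_n$ and an unknown target $p$, Yatracos' estimator has total variation error at most $3\,\mathsf{opt}+\epsilon$, where $\mathsf{opt}=\min_i\mathsf{TV}(p,q_i)$. It uses only the probabilities of the events $\{q_i\ge q_j\}$, each of which involves two candidates. Bousquet, Kane and Moran reached the optimal factor $2$ with events that involve all the candidates. What factor is possible if only $k$ candidates may be compared at a time?

We determine this factor for every $k$, as the value of an extremal problem for univariate polynomials. It equals $3$ for pairs and for triples, even if the output is an arbitrary density. It equals $7-2\sqrt5\approx2.528$ for quadruples, and it is $2+\Theta(1/k)$ in general.

We also show that (i) the unavoidable excess over $2\,\mathsf{opt}$ is $\Theta(1/k)$ when tests see the order of $k$ likelihoods, but $\Theta(1/k^2)$ when they see their values, and (ii) such tests are nearly optimal among all non-adaptive statistical queries, for which error $2\,\mathsf{opt}+\epsilon$ has cost $n^{\tilde\Theta(1/\sqrt\epsilon)}$.

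## 1 Introduction

In agnostic density estimation a learner knows a finite class $\mathcal Q=\{q_1,\dots,q_n\}$ and must approximate an arbitrary target $p$ nearly as well as the best member of $\mathcal Q$ does. The classical method of Yatracos [Yat85] loses a factor of $3$. Bousquet, Kane and Moran [BKM19] showed that this is optimal if the output must lie in $\mathcal Q$, and that the optimal factor is $2$ otherwise.

Their static algorithm departs from Yatracos' in two ways. Its output may lie outside $\mathcal Q$, and it measures $p$ on weighted majorities of the sets $\{q_i\ge q_j\}$, which involve the whole class. Their lower bound shows that the first change is needed. We ask how much of the second is needed.

### 1.1 Why $k$-Wise Comparisons?

Each sample point $x$ ranks the candidates by the likelihoods $q_i(x)$. Minimum distance estimates and Scheffé tournaments [DL01, MS08] retain only how often each candidate beats each other one. The next statistic to try is how often each candidate wins within a group of $k$.

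For fixed $k$ this keeps the useful features of Yatracos' method. There are polynomially many events, they are chosen before the data arrive, and they do not depend on the reference measure. Different events can also be estimated from different samples, as is done in locally private protocols.

### 1.2 Problem Definition

All distributions are densities with respect to a $\sigma$-finite measure $\mu$ on a domain $\mathcal X$. We write $p(f)=\int fp\,d\mu$ and $\mathsf{TV}(p,q)=\int(p-q)_+\,d\mu$.

A *test* is a measurable function $f:\mathcal X\to[0,1]$. It is *$k$-local* if it is a function of $(q_j(x))_{j\in J}$ for some $J$ with $|J|\le k$. It is a *$k$-wise comparison* if it depends only on the bits $\mathbf 1[q_i(x)\ge q_j(x)]$ with $i,j\in J$. Throughout, $k\ge2$.

A *static learner* chooses $M$ tests, possibly at random. It receives their expectations under $p$, each up to an adversarial error $\tau>0$, and outputs any density $q$. Its *cost* is $M/\tau^2$. Up to a logarithm, this many samples suffice to run it when each sample answers one test. The learner has *guarantee $(\alpha,\epsilon)$* if
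$$\mathbb E\,\mathsf{TV}(p,q)\le\alpha\cdot\mathsf{opt}+\epsilon$$
for every $p$ and all valid answers. The learners that we construct are deterministic, so their guarantees hold with probability $1-\delta$ given $O(\log(M/\delta)/\tau^2)$ samples.

A kind of test *achieves* $(\alpha,\epsilon)$ if every finite class has a learner with this guarantee that uses only tests of that kind. Its *optimal factor* is the infimum of the $\alpha$ such that $(\alpha,\epsilon)$ is achieved for all $\epsilon>0$. Its *optimal excess* is the infimum of the $\epsilon$ such that $(2,\epsilon)$ is achieved.

### 1.3 Previous Related Work

The factor $3$ is due to [Yat85]; see also [DL01, MS08]. Earlier lower bounds above $2$ restrict the output, either to $\mathcal Q$ [MS08, BKM19] or to mixtures, where the answer is $3-2/n$ [AACS26]. Ours restrict the information and leave the output free.

The factor $2$ was obtained in [BKM19] and is optimal by [CDSS14]. Its sample complexity was made nearly optimal in [BBEKM21] and optimal in [KST26, AAC+26]. We use the dual view of [BKM19], which puts weights on the candidates and sorts them at each point. We also use unnormalized weighted quantiles, as in [KST26, AAC+26].

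The closest precedent for our upper bounds is the work of Kale, Shaeiri and Talwar [KST26]. To save running time, they smooth the quantile level with a kernel and approximate ranks using roughly $\epsilon^{-2}$ sampled candidates. Their oracle compares pairs, but they combine many comparisons at one sample point, so their learner is not pairwise in our sense. We show that $\Theta(1/\epsilon)$ candidates per test are necessary and sufficient for comparisons, and $\Theta(1/\sqrt\epsilon)$ for local tests.

With fewer tests than Yatracos uses, $\tilde O(n^{3/2})$ non-adaptive queries give factor $13$ [KPRW25]. Non-adaptive statistical queries are known to be weak for learning linear classifiers [DanF19, DagF20]. Rules based on $k$-wise statistics have been studied in voting [CRTW25].

### 1.4 Main Results

For $\lambda,a\in[0,1]$ define the tent function
$$G_\lambda(a)=\min(a,\lambda)-\lambda a=\min\{a(1-\lambda),\,\lambda(1-a)\}.$$
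Let $\Pi_k$ be the space of real polynomials of degree at most $k$ that vanish at $0$ and $1$. Write $\operatorname{osc}\phi=\max_{[0,1]}\phi-\min_{[0,1]}\phi$, and set
$$\kappa_k=\sup_{0<\lambda<1}\ \min\{\operatorname{osc}\Phi' :\ \Phi\in\Pi_k,\ \Phi\ge G_\lambda\text{ on }[0,1]\}.$$
The polynomial $a(1-a)$ is always feasible, so $\kappa_k\le2$.

**Theorem 1 (The optimal factor).** *The optimal factor of $k$-wise comparisons is $\alpha_k=1+\kappa_k$. The guarantee $(\alpha_k,\epsilon)$ is attained with at most $n^k$ tests and tolerance $\epsilon\,2^{-O(k)}$.*

**Theorem 2 (Its values).** *We have $\alpha_2=\alpha_3=3$ and $\alpha_4=7-2\sqrt5$. For all $k$,*
$$2+\frac{\pi}{2k+4}\le\alpha_k\le2+O(1/k).$$

So triples give no improvement in the worst case, and the first gain comes from quadruples. Combined with randomized response [KPRW25, Proposition 10], they give factor $2.528$ under non-interactive local privacy from $\tilde O(n^4/\epsilon^2)$ users, for constant privacy and confidence parameters.

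**Theorem 3 (Orders versus values).** *The optimal factor of $k$-local tests is also $2+\Theta(1/k)$. The optimal excess is $\Theta(1/k)$ for $k$-wise comparisons and $\Theta(1/k^2)$ for $k$-local tests.*

The lower bounds in Theorems 1–3 hold even if the learner is given the exact expectations of all permitted tests. They therefore apply to adaptive choices of tests too. The last theorem shows that no other static method is much cheaper.

**Theorem 4 (Arbitrary static learners).** *Let $\gamma>0$ be small enough and let $n\ge\gamma^{-5}$.*

1. *Every class of size $n$ has a static learner with guarantee $(2+\gamma,\epsilon)$ and cost $n^{O(1/\gamma)}/\epsilon^2$, and one with guarantee $(2,\gamma^2)$ and cost $n^{O(1/\gamma)}$.*
2. *For some class of size $n$, every static learner with guarantee $(2+\gamma,\gamma^2/200)$ has cost $n^{\Omega(1/(\gamma\sqrt{\log(1/\gamma)}))}$.*

Thus, for large $n$, the static cost of $2\,\mathsf{opt}+\epsilon$ is $n^{\tilde\Theta(1/\sqrt\epsilon)}$. The adaptive algorithm of [BKM19] needs only $O(n^2/\epsilon)$ queries of tolerance $\epsilon/4$.

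**Proofs overview.** Fix weights on the candidates. The ideal test for $q_i$ asks whether its weighted rank at $x$ is below a level $\lambda$. The rank is linear in the pairwise comparisons with $q_i$. Hence a polynomial of degree $k-1$ in the rank is a signed combination of $k$-wise comparisons, and replacing the threshold by the best such polynomial costs $\kappa_k$.

For the converse, we turn a dual solution of the polynomial problem into $n$ targets under which every $k$ candidates are ranked uniformly at random. Local tests can give extra weight to candidates far above the quantile. This produces a negative quadratic term that absorbs the first-order approximation error. For Theorem 4 we hide the relevant candidates among many others.

### 1.5 Open Questions and Future Research

- Does $k(\alpha_k-2)$ converge, and is there a closed form for $\alpha_k$ when $k\ge5$?
- What is the exact optimal factor of $k$-local tests?
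- The exponents in Theorem 4 differ by a factor of order $\sqrt{\log(1/\gamma)}$. What is the true order?

## 2 Preliminaries

**Standard notation.** Integrals over $\mathcal X$ are with respect to $\mu$. The letter $h$ denotes a probability vector on $[n]$, and $\operatorname{sign}0=0$.

### 2.1 Reduction to Weighted Averages

Fix the tests and their answers. Let $\mathcal P$ be the set of densities that are consistent with the answers up to $\tau$; it contains the target. Both of our learners output the density provided by the next lemma, which adapts the separation argument of [BKM19] and the treatment of total mass in [AAC+26].

**Lemma 5.** *Let $\alpha,\epsilon>0$. Suppose that for every $h$ and $\lambda\in(0,1)$ there is an integrable $y\ge0$ such that, for all $p_1,\dots,p_n\in\mathcal P$,*
$$\sum_ih_i\Big[\int(p_i-y)_+-\alpha\,\mathsf{TV}(p_i,q_i)\Big]+\lambda\Big(\int y-1\Big)\le\epsilon.\tag{1}$$
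*Then some density $q$ satisfies $\mathsf{TV}(p,q)\le\alpha\,\mathsf{TV}(p,q_i)+2\epsilon$ for all $p\in\mathcal P$ and all $i$.*

*Proof.* Let $e_i(y)=\sup_{p\in\mathcal P}[\int(p-y)_+-\alpha\mathsf{TV}(p,q_i)]$. Consider the $2n$ convex functions $e_i(y)$ and $e_i(y)+\int y-1$. A convex combination of them has the form $\sum h_ie_i(y)+\lambda(\int y-1)$ with $\lambda\in[0,1]$, and its infimum is at most $\epsilon$. For $0<\lambda<1$ this is the hypothesis. For $\lambda=1$ take $y=0$. For $\lambda=0$ let $\lambda\downarrow0$ in the hypothesis and use $\int y-1\ge-1$.

The vectors in $\mathbb R^{2n}$ that dominate the $2n$ values at some $y$ form a convex, upward-closed set. If it missed $(-\infty,2\epsilon)^{2n}$, a separating hyperplane would give a convex combination with infimum at least $2\epsilon$. So some $y$ makes all $2n$ functions less than $2\epsilon$.

If $\int y\le1$, add mass to $y$ to obtain $q$. Otherwise take $q=y/\int y$, which increases $\int(p-y)_+$ by at most $\int y-1$. ∎

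### 2.2 Polynomials

We use two classical results of Bernstein (see [DL93]).

- **(B1)** If $P$ has degree at most $d$ and $|P|\le1$ on $[-1,1]$, then $|P(z)|\le(|z|+\sqrt{1+|z|^2})^d\le e^{d|z|}$ for all $z\in\mathbb C$.
- **(B2)** The uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $d$ is $\Omega(1/d)$.

By (B1) and Cauchy's estimates, if $P(a)=\sum_{r\le k}c_ra^r$ is bounded by $1$ on $[0,1]$, then
$$\sum_r|c_r|\le(k+1)7^k\le14^k.\tag{2}$$

We also need a shifted kernel of Jackson type, which is constructed in Appendix A.

**Lemma 6.** *There is a constant $C$ such that the following holds for all large $k$ and all $\lambda\in(0,\frac12]$. Some random variable $\ell\in(0,1)$ has a distribution function that is a polynomial of degree less than $k$ on $[0,1]$, and satisfies*
$$\mathbb E\frac{(\lambda-\ell)_+}{\ell}\le\mathbb E(\ell-\lambda)_+,\qquad\mathbb E(\ell-\lambda)^2\le\frac C{k^2}.$$

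The next lemma is proved in Appendix B. With Theorem 1, it gives the exact values in Theorem 2.

**Lemma 7.** *We have $\kappa_2=\kappa_3=2$ and $\kappa_4=6-2\sqrt5$.*

## 3 Upper Bounds

### 3.1 Comparisons

*Proof of the upper bound in Theorem 1.* At each $x$, order the indices by decreasing $q_i(x)$, breaking ties by index. Write $i\succ_xj$ if $i$ comes before $j$. The tests are the indicators of the events
$$\{x:\ i\succeq_xj_1,\ \dots,\ i\succeq_xj_{k-1}\},\qquad i,j_1,\dots,j_{k-1}\in[n].$$

We verify (1) with $\alpha=1+\kappa_k$. Fix $h$ and $\lambda$, and take $\Phi\in\Pi_k$ with $\Phi\ge G_\lambda$ and $\operatorname{osc}\Phi'\le\kappa_k$. Define
$$a(x,s)=\sum_ih_i\mathbf 1[q_i(x)>s],\qquad y(x)=\inf\{s\ge0:a(x,s)\le\lambda\},$$
$$a_i(x)=\sum_{j\succ_xi}h_j,\qquad f_i(x)=\int_0^1\Phi'(a_i(x)+uh_i)\,du.$$
Since $h_if_i=\Phi(a_i+h_i)-\Phi(a_i)$, sums along the order telescope:
$$\sum_{i:\,q_i(x)>s}h_if_i(x)=\Phi(a(x,s)),\qquad\sum_ih_if_i(x)=0.\tag{3}$$

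At each point, $\sum_ih_i(q_i-y)_++\lambda y=\int_0^\infty\min(a,\lambda)\,ds$. Also $\iint a\,ds\,d\mu=1$. Therefore
$$\sum_ih_i\int(q_i-y)_++\lambda\Big(\int y-1\Big)=\iint G_\lambda(a)\le\iint\Phi(a)=\sum_ih_i\,q_i(f_i),$$
where the last step is (3).

Now $\int(p_i-y)_+\le\mathsf{TV}(p_i,q_i)+\int(q_i-y)_+$. The values of $f_i$ lie in an interval of length $\kappa_k$, so $q_i(f_i)\le p_i(f_i)+\kappa_k\mathsf{TV}(p_i,q_i)$. Thus the left side of (1) is at most $\sum_ih_i\,p_i(f_i)$.

It remains to express $f_i$ through the tests. The function
$$1-a_i-uh_i=(1-u)h_i+\sum_{j\ne i}h_j\mathbf 1[i\succ_xj]$$
is a nonnegative combination of the indicators $\mathbf 1[i\succeq_xj]$ with total weight at most $1$. Its powers of order less than $k$ are therefore such combinations of tests. We have $|\Phi'|\le2$, because $\Phi'$ has mean zero and oscillation at most $2$. By (2), applied to $\Phi'(1-\cdot)$, the function $f_i$ is a linear combination of tests with total absolute weight at most $2\cdot14^k$.

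Two members of $\mathcal P$ differ by at most $2\tau$ on each test. Hence, by (3),
$$\sum_ih_i\,p_i(f_i)\le p_1\Big(\sum_ih_if_i\Big)+4\cdot14^k\tau=4\cdot14^k\tau.$$
Apply Lemma 5, with $\tau=\epsilon/(8\cdot14^k)$. ∎

*Proof that $\kappa_k\le1+O(1/k)$.* Since $G_\lambda(1-a)=G_{1-\lambda}(a)$, we may assume $\lambda\le\frac12$. Take $\ell$ from Lemma 6 and let $\Phi=\mathbb E\,G_\ell$. Then $\Phi'(a)=\Pr[\ell>a]-\mathbb E\ell$, so $\Phi\in\Pi_k$ and $\operatorname{osc}\Phi'=1$. From $G_\ell\ge\min\{\frac\ell\lambda,\frac{1-\ell}{1-\lambda}\}G_\lambda$ we get
$$\Phi\ge\Big(1-\mathbb E\frac{(\lambda-\ell)_+}\lambda-\mathbb E\frac{(\ell-\lambda)_+}{1-\lambda}\Big)G_\lambda\ge\Big(1-\frac{3\sqrt C}k\Big)G_\lambda.$$
Rescaling $\Phi$ finishes the proof. ∎

As $\mathsf{opt}\le1$, the optimal excess of comparisons is $O(1/k)$.

### 3.2 Local Tests

**Proposition 8.** *The guarantee $(2,O(1/k^2))$ is attained with at most $2n^k$ tests that are $k$-local, and with tolerance $2^{-O(k)}$.*

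*Proof.* We may assume that $n\ge2$ and that $k$ is large. Let $\zeta=1/k^2$. Define $\sigma(v)=\min\{2-v,(1-v)/\zeta\}$ on $[0,1]$ and $\sigma=0$ on $(1,\infty]$. We read $y/0$ as $\infty$ for all $y\ge0$. The tests are
$$\mathbf 1[q_i>0]\int_0^1\frac{|\sigma'(u)|}2\prod_{e=1}^r\frac{\sigma(uq_i/q_{j_e})}2\,du,\qquad0\le r<k,\quad i,j_1,\dots,j_r\in[n].$$

Fix $h$ and $\lambda$. Apply Lemma 6 to $\lambda/2$ and double the resulting variable. This gives $\ell\in(0,2)$ with
$$\mathbb E\frac{(\lambda-\ell)_+}\ell\le\mathbb E(\ell-\lambda)_+,\qquad\mathbb E(\ell-\lambda)^2\le\frac{4C}{k^2}.\tag{4}$$
Moreover, $P(a)=\Pr[\ell>2a]$ is a polynomial of degree less than $k$ on $[0,1]$.

**A soft quantile.** At each $x$, the function $W(s)=\sum_ih_i\sigma(s/q_i)$ is continuous and nonincreasing on $[0,\infty)$. Put
$$y_\ell=\max(\{0\}\cup\{s:W(s)\ge\ell\}),\qquad f_i^\ell=\sigma(y_\ell/q_i).$$
Then $y_\ell\le\max_iq_i$. Also $\sum_ih_if_i^\ell\le\ell$, with equality wherever $y_\ell>0$. We verify (1) with $\alpha=2$ and $y=\mathbb E\,y_\ell$.

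For $s>0$, we have $y_\ell<s$ exactly when $W(s)<\ell$. Hence
$$f_i:=\mathbb Ef_i^\ell=\mathbf 1[q_i>0]\int_0^1|\sigma'(u)|\,P\big(W(uq_i)/2\big)\,du.$$
By (2), this is a combination of tests with total absolute weight at most $2\cdot14^k$. As before,
$$\sum_ih_i\,p_i(f_i)\le\mathbb E\ell+4\cdot14^k\tau.\tag{5}$$

**Two pointwise inequalities.** For $z,b,s\ge0$ and $f=\sigma(s/b)$,
$$(z-s)_+-2(z-b)_+\le(f-1)(z-b)+(b-s)_+,$$
$$f\cdot(b-s)\ge(b-s)_++(b-s)_+^2/b-\zeta b,$$
where the quotient is taken to be $0$ if $b=0$.

The first holds for $z\ge b$ because $f\ge0$. It holds at $z=0$ because $fb\le b+(b-s)_+$, and so on $[0,b]$ by convexity. The second is trivial for $s\ge b$. For $s<b$, put $w=1-s/b$ and use $w(1+w-f)\le w(2-w/\zeta)_+\le\zeta$.

Apply both with $(z,b,s)=(p_i,q_i,y_\ell)$, integrate, and average with weights $h_i$. Let $m_\ell=\int y_\ell$ and $D_\ell=\sum_ih_i\int(q_i-y_\ell)_+$. Cauchy–Schwarz gives $\sum_ih_i\int(q_i-y_\ell)_+^2/q_i\ge D_\ell^2$, so
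$$\sum_ih_i\Big[\int(p_i-y_\ell)_+-2\mathsf{TV}(p_i,q_i)\Big]\le\sum_ih_i\,p_i(f_i^\ell)-\ell m_\ell-D_\ell^2+\zeta.$$
By convexity and (5), the left side of (1) is at most
$$\mathbb E\big[(\lambda-\ell)(m_\ell-1)-D_\ell^2\big]+\zeta+4\cdot14^k\tau.\tag{6}$$

**Controlling the mass.** We have $m_\ell-1+D_\ell\ge0$, so $N:=\inf_{\ell'}(m_{\ell'}-1+3D_{\ell'})$ is nonnegative.

Wherever $y_\ell>0$, the indices with $q_i>y_\ell$ have total weight at least $\ell/2$. It follows that $m_\ell\le m_{\ell'}+2D_{\ell'}/\ell$ for every $\ell'$. For $\ell\le1$ this gives
$$m_\ell-1\le(m_{\ell'}-1+D_{\ell'})+2D_{\ell'}/\ell\le(m_{\ell'}-1+3D_{\ell'})/\ell,$$
and hence $m_\ell-1\le N/\ell$. For every $\ell$, the definition of $N$ gives $1-m_\ell\le3D_\ell-N$. Therefore
$$(\lambda-\ell)(m_\ell-1)\le N\Big[\frac{(\lambda-\ell)_+}\ell-(\ell-\lambda)_+\Big]+3(\ell-\lambda)_+D_\ell.$$

By (4) the bracket has nonpositive mean. Since $3uD-D^2\le9u^2/4$, the expectation in (6) is at most $9C/k^2$. Take $\tau=14^{-k}/k^2$ and apply Lemma 5. ∎

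This proves the upper bounds in Theorem 3. Part 1 of Theorem 4 follows by taking $k=O(1/\gamma)$ in the two constructions.

## 4 Lower Bounds

### 4.1 Comparisons

The construction has two layers. The candidates are well separated on the first and almost equal on the second. A comparison cannot tell the layers apart, so a perturbation on the second can cancel the evidence from the first.

**Lemma 9.** *Let $\lambda\in(0,1)$ and $\lambda_*=\min(\lambda,1-\lambda)$. Let $w,\psi$ be bounded functions on $[0,1]$ such that $w$ is nonincreasing, $\int_0^1w=0$, and $w-\psi$ is orthogonal to all polynomials of degree less than $k$. Let $\beta>0$ satisfy $\beta|w|\le\frac12$ and $\beta|\psi|\le\lambda_*/2$. If $k$-wise comparisons achieve $(\alpha,\epsilon)$, then*
$$\epsilon\ge\frac\beta2\Big(\int_0^\lambda w-\frac{\alpha-1}2\|\psi\|_1\Big).$$

*Proof.* Fix a small $\eta>0$. Let $\mu$ be uniform on the triples $(b,u,v)\in\{0,1\}\times[0,1]^n\times[0,1]^n$, and set
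$$q_i=1+\beta\mathbf 1[b=0]\,w(u_i)+\eta(\tfrac12-u_i),$$
$$p_i=1+\beta\mathbf 1[b=0]\,w(u_i)-\beta\mathbf 1[b=1]\,\psi(u_i)\frac{\mathbf 1[v_i\le\lambda_*]}{\lambda_*}.$$
These are densities, $p_i\le2$, and $\mathsf{TV}(p_i,q_i)\le\frac\beta4\|\psi\|_1+\eta$.

On both layers, $q_i\ge q_j$ exactly when $u_i\le u_j$. So for any $k$-wise comparison $f$, the function $\phi(s)=\mathbb E_\mu[f\mid u_i=s]$ is a polynomial of degree less than $k$. Thus
$$p_i(f)=\mathbb E_\mu f+\frac\beta2\int_0^1(w-\psi)\phi=\mathbb E_\mu f.$$
Given exact answers, the law of the output is the same for all $n$ targets.

We show that any density $q$ is far from these targets on average. Choose $E\subseteq[0,1]^2$ of measure $\lambda$ that contains $\{\psi<0\}\times[0,\lambda_*]$ and misses $\{\psi>0\}\times[0,\lambda_*]$. Let
$$E_i=\{b=0,\ u_i\le\lambda\}\cup\{b=1,\ (u_i,v_i)\in E\}.$$
Since $\int\psi=0$, we have $p_i(E_i)=\lambda+\frac\beta2(\int_0^\lambda w+\frac12\|\psi\|_1)$.

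Under $\mu$ the events $E_i$ are independent and have probability $\lambda$. Let $Y$ be the event that at most $(\lambda+\eta)n$ of them occur. For large $n$ we have $p_i(Y^c)\le2\mu(Y^c)\le\eta$, and so
$$\frac1n\sum_i\mathsf{TV}(p_i,q)\ge\frac1n\sum_i\big[p_i(E_i\cap Y)-q(E_i\cap Y)\big]\ge\frac\beta2\Big(\int_0^\lambda w+\frac12\|\psi\|_1\Big)-2\eta.$$
Compare this with the guarantee and let $\eta\to0$. ∎

*Proof of the lower bound in Theorem 1.* Let $0<\kappa<\kappa_k$. For some $\lambda$, no member of the compact convex set $\mathcal C=\{\Phi\in\Pi_k:\operatorname{osc}\Phi'\le\kappa\}$ majorizes $G_\lambda$. By compactness, this failure is witnessed on a fixed finite set of points $a_j$. By separation, there are $c_j\ge0$ with
$$\max_{\Phi\in\mathcal C}\sum_jc_j\Phi(a_j)<\sum_jc_jG_\lambda(a_j).$$
The function $w(u)=\sum_jc_j(\mathbf 1[u\le a_j]-a_j)$ is nonincreasing and has mean zero. In terms of $w$, the inequality reads $\max_{\mathcal C}\int_0^1w\Phi'<\int_0^\lambda w$.

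Equip the polynomials $\phi$ of degree less than $k$ with the supremum norm on $[0,1]$. If $\|\phi\|\le\kappa/2$, then $\phi-\int\phi$ is the derivative of a member of $\mathcal C$. So the functional $\phi\mapsto\int w\phi$ has norm less than $\frac2\kappa\int_0^\lambda w$.

The functionals $\phi\mapsto\int\psi\phi$, with $\psi$ bounded and $\|\psi\|_1\le1$, form a convex set whose support function is the norm. As the dimension is finite, this set contains the open unit ball of the dual space. Hence some bounded $\psi$ represents the same functional as $w$ and has $\frac\kappa2\|\psi\|_1<\int_0^\lambda w$. By Lemma 9, the guarantee $(1+\kappa,\epsilon)$ is not achieved for small $\epsilon$. ∎

*Proof of the remaining lower bounds for comparisons.* Let $r$ be the even member of $\{k+1,k+2\}$, and write $1-2u=\cos\theta$ with $\theta\in[0,\pi]$. Take $w=\operatorname{sign}\cos\theta$ and $g=\pm\operatorname{sign}\sin r\theta$.

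If $\deg\phi<k$, then $\phi(u)\sin\theta$ is a sine polynomial of degree less than $r$. The Fourier series of $g$ contains only multiples of the frequency $r$, so $\int_0^1g\phi\,du=0$. With the appropriate sign in $g$,
$$\int_0^1wg\,du=\Big|\sum_{j=0}^{r/2-1}(-1)^j\Big(\cos\frac{j\pi}r-\cos\frac{(j+1)\pi}r\Big)\Big|=\tan\frac\pi{2r}=:T.$$
The function $\psi=w-g$ satisfies $|\psi|=1-wg$ almost everywhere, so $\|\psi\|_1=1-T$. Lemma 9, with $\lambda=\frac12$ and $\beta=\frac18$, gives
$$\epsilon\ge\tfrac1{32}\big(1-(\alpha-1)(1-T)\big).$$
Thus $\alpha_k\ge2+T\ge2+\frac\pi{2k+4}$, and the optimal excess is at least $T/32$. ∎

### 4.2 Local Tests

Local tests can distinguish the two layers above. We instead hide the perturbation in rare spikes, as in [CDSS14, BKM19], and use moment matching for $|t|$, as in [LNS99].

Two observations serve both this section and the next. Suppose that $z\in\{\pm1\}$ has mean $t$ and that $r$ is a random variable. Let $\xi$ be independent of $(z,r)$, equal to $1/\eta$ with probability $\eta\le\frac12$, and equal to $0$ otherwise. For every real $c$, the triangle inequality gives
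$$\mathbb E|c-z-r\xi|\ge(1-2\eta)\,\mathbb E|c-z|+\mathbb E|r|\ge(1-2\eta)(1-|t|)+\mathbb E|r|.\tag{7}$$
Next, suppose that $0\le\rho\le R-\Delta<R\le1$ and $\alpha\le2+\Delta/2$. With $\eta=\Delta/8$ and $\beta=\eta/6$,
$$\frac\beta2\big[(1-2\eta)R+\rho\big]-\alpha\frac\beta2\rho\ge\frac{\Delta^2}{384}.\tag{8}$$

*Proof of the lower bounds for local tests in Theorem 3.* By (B2) and duality, there is a symmetric signed measure $\chi$ on $[-1,1]$, with $|\chi|$ a probability measure, that annihilates the polynomials of degree at most $k+1$ and has $\Delta:=\int|t|\,d\chi=\Omega(1/k)$. Let $\nu=1+d\chi/d|\chi|\in\{0,2\}$. Set
$$R=\int(1-|t|)\,d|\chi|,\qquad\rho=\int(1-|t|)\,\nu\,d|\chi|=R-\Delta,$$
and take $\eta,\beta$ as in (8).

Define $\mu$ by drawing $t\sim|\chi|$, then independent signs $z_1,\dots,z_n$ of mean $t$, and independent copies $\xi_1,\dots,\xi_n$ of $\xi$. Let
$$q_i=1+\beta z_i,\qquad p_i=q_i+\beta\,\nu(t)(\operatorname{sign}t-z_i)\,\xi_i.$$
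These are nonnegative, and they have mass $1$ by symmetry. Also $\mathsf{TV}(p_i,q_i)=\beta\rho/2$.

A $k$-local test $f$ is a function of at most $k$ of the signs. Therefore
$$p_i(f)=\mathbb E_\mu[(1+\beta\nu\operatorname{sign}t)f]-\beta\int\mathbb E[z_if\mid t]\,d\chi(t).$$
The last integrand is a polynomial of degree at most $k+1$, so $p_i(f)$ does not depend on $i$.

Given $t$, the values $p_1,\dots,p_n$ are bounded and i.i.d. By the law of large numbers, which holds uniformly for $c$ in their range, $\min_c\frac1n\sum_i|c-p_i|$ tends to $\min_c\mathbb E[|c-p_1|\mid t]$. By (7) and bounded convergence,
$$\inf_q\frac1n\sum_i\mathsf{TV}(p_i,q)\ge\frac\beta2\big[(1-2\eta)R+\rho\big]-o(1)\qquad(n\to\infty).$$
By (8), achieving $(\alpha,\epsilon)$ with $\alpha\le2+\Delta/2$ requires $\epsilon\ge\Delta^2/384$. So the optimal factor is $2+\Omega(1/k)$ and the optimal excess is $\Omega(1/k^2)$. ∎

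### 4.3 Arbitrary Static Learners

An unrestricted test could estimate the bias $t$ above from all the signs. We therefore need a version of the construction over the uniform cube.

**Lemma 10.** *Let $s$ be a large even integer, and put $L=4\ln s$, $d=\lfloor\sqrt{sL}/8\rfloor$ and $\Delta=1/(30L\sqrt s)$. Let $z$ be uniform on $\{\pm1\}^s$, let $t=\frac1s\sum_jz_j$, and let $R=\mathbb E(1-|t|)$. There are mean-zero functions $\psi,g$ of $z$ such that, with $r_i=z_i\psi+g-z_i$:*

1. *$\mathbb E|\psi|\le2$, and $\psi$ is orthogonal to all polynomials of degree at most $d$;*
2. *$r_i\ge-5$ and $\mathbb E|r_i|\le5$ for every $i$;*
3. *$\rho:=\frac1s\sum_i\mathbb E|r_i|\le R-\Delta$.*

*Proof.* Let $\Sigma=\sum_jz_j$, $\omega=\sqrt{L/s}$ and $\psi_0=\cos(\omega\Sigma)$. Let $P$ be multilinear, of degree at most $d$, and bounded by $1$ on the cube. Then $a\mapsto P(a,\dots,a)$ is bounded by $1$ on $[-1,1]$. By (B1),
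$$|\mathbb E\,\psi_0P|\le\cos^s(\omega)\,|P(\mathrm i\tan\omega,\dots,\mathrm i\tan\omega)|\le e^{-L/2+2d\omega}\le1/s.$$
By Hahn–Banach, there is $\psi_1$ with $\mathbb E|\psi_1|\le1/s$ such that $\psi=\psi_0-\psi_1$ satisfies item 1.

Next we bound $\mathbb E\,\psi_0|t|$. The identity $|\Sigma|=\frac2\pi\int_0^\infty(1-\cos u\Sigma)u^{-2}du$ gives $\mathbb E\,\psi_0|\Sigma|=\frac2\pi\int_0^\infty H(u)u^{-2}du$, where
$$H(u)=\mathbb E[\psi_0(1-\cos u\Sigma)]=\cos^s\omega-\tfrac12\cos^s(\omega+u)-\tfrac12\cos^s(\omega-u).$$
Use $H(u)\le su^2/2$ for $u\le1/s$, and $H(u)\le s^{-2}$ for larger $u$. On $[\omega,\omega+s^{-1/2}]$, where $u\le2\omega$, use the stronger bound $H(u)\le s^{-2}-\frac14$. The integral is at most $1-\sqrt s/(16L)$, so
$$\mathbb E\,\psi_0|t|\le\frac1s-\frac1{8\pi L\sqrt s}.$$

Set $g=(1-\psi_0)\operatorname{sign}t+|\psi_1|-\mathbb E|\psi_1|$. It has mean zero because its first term is odd. Then
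$$r_i=(1-\psi_0)(\operatorname{sign}t-z_i)+(|\psi_1|-z_i\psi_1)-\mathbb E|\psi_1|,$$
which gives item 2. Finally, $\frac1s\sum_i|\operatorname{sign}t-z_i|=1-|t|$, so for large $s$,
$$\rho\le\mathbb E[(1-\psi_0)(1-|t|)]+\frac3s\le R+\frac5s-\frac1{8\pi L\sqrt s}\le R-\Delta.\qquad∎$$

*Proof of part 2 of Theorem 4.* We hide the coordinates of Lemma 10 by Sherstov's pattern matrix construction [She11]. Take the largest even $s$ for which $\Delta\ge2\gamma$. Then $d=\Theta(1/(\gamma\sqrt{\log(1/\gamma)}))$. Let $B=\lfloor n/2s\rfloor\ge\sqrt n$, and take $\eta,\beta$ as in (8).

**Construction.** Let $\mu$ be uniform on the triples $(x,e,v)\in\{\pm1\}^{s\times B}\times[B^d]\times(\mathbb R/\mathbb Z)$. The candidates are the $2sB$ densities $1\pm\beta x_{j,b}$, padded arbitrarily to $n$.

Choose the following independently and uniformly: positions $b_j\in[B]$ and signs $w_j$ for $j\in[s]$, an index $i\in[s]$, and shifts $o_e\in\mathbb R/\mathbb Z$ for $e\in[B^d]$. Put $z_j=w_jx_{j,b_j}$ and $\xi=\mathbf 1[v+o_e\in[0,\eta]]/\eta$. The target is
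$$p=1+\beta z_i+\beta\,r_i(z)\,\xi.$$
It is a density by Lemma 10, and $\mathbb E\,\mathsf{opt}\le\beta\rho/2$.

**Answers that hide the target.** For a test $f$, let $A(f)=\mathbb E_\mu[(1+\beta g(z))f]$. This does not depend on $i$ or on the shifts. We claim that
$$\mathbb E\,(p(f)-A(f))^2\le B^{-d}.$$

As a function of the shifts, the spike term of $p(f)$ is an average of $B^d$ independent terms bounded by $5\beta$. Its variance is at most $25\beta^2B^{-d}$.

The mean of $p(f)-A(f)$ over the shifts is $\beta\,\mathbb E_x[\bar f(x)\,z_i\psi(z)]$, where $\bar f$ is the average of $f$ over $(e,v)$. The Fourier coefficients of $z_i\psi$ are bounded by $2$ and vanish below degree $d$. By orthogonality in the signs $w_j$ and then Parseval's identity, the mean square of this term is at most
$$4\beta^2\sum_{S\subseteq[s],\,|S|\ge d}\mathbb E_b\,\widehat{\bar f}\big(\{(j,b_j):j\in S\}\big)^2\le4\beta^2B^{-d}.$$
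Since $29\beta^2\le1$, the claim follows.

**Conclusion.** The oracle gives the answers $A(f)$ if they are all valid, and the true values otherwise. By the claim, the second case has probability at most $M/(\tau^2B^d)$.

Let $q^0$ be the learner's output on the answers $A(f)$. It is independent of $i$ and the shifts. Apply (7) at each point, with the expectation taken over $i$ and the shifts. This gives
$$\mathbb E\,\mathsf{TV}(p,q^0)\ge\frac\beta2\big[(1-2\eta)R+\rho\big].$$
By (8), the guarantee $(2+\gamma,\gamma^2/200)$ forces
$$\frac{\gamma^2}{200}+\frac M{\tau^2B^d}\ge\frac{\Delta^2}{384}\ge\frac{\gamma^2}{96}.$$
Hence $M/\tau^2\ge\gamma^2B^d/200\ge n^{d/2-1}$. ∎

## A Proof of Lemma 6

Let $m$ be the largest odd integer with $m\le k/4$, and let $T_m$ be the Chebyshev polynomial. Then $K(v)=(T_m(v/2)/v)^8$ is a polynomial of degree $8(m-1)$. Since $|T_m(x)|=|\sin(m\arcsin x)|$,
$$K(v)\le\min(m,1/|v|)^8\quad\text{for }|v|\le2,\qquad K(v)\ge(m/\pi)^8\quad\text{for }|v|\le\tfrac1{2m}.$$

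For $c\in[1/m,1]$, draw $u\in[-1,1]$ with density proportional to $|u|^3K(u-c)$, and put $\ell=u^2$. The density of $\ell$ is proportional to $\ell\,[K(\sqrt\ell-c)+K(-\sqrt\ell-c)]$. This is a polynomial in $\ell$ of degree at most $4m-3$, so the distribution function has degree less than $k$.

With $v=u-c$, we have $|u|(u+c)^2=O(c^3+|v|^3)$. Restricting the denominator below to $u\in[c-\frac1{2m},c]$ gives
$$\mathbb E\frac{(\ell-c^2)^2}\ell=\frac{\int_{-1}^1|u|(u+c)^2v^2K(v)\,du}{\int_{-1}^1|u|^3K(v)\,du}=O\Big(\frac{c^3m^5+m^2}{c^3m^7}\Big)\le\frac{C_0^2}{m^2}$$
for an absolute constant $C_0\ge1$.

Choose $c^2=\lambda+\delta$ with $\delta=2C_0/m$. For large $k$ this puts $c$ in $[1/m,1]$. Since $(\lambda-\ell)_+\le(c^2-\ell)^2/(4\delta)$, we get $\mathbb E[(\lambda-\ell)_+/\ell]\le\delta/16$. Since $\ell\le1$, we also get $\mathbb E(\ell-c^2)^2\le\delta^2/4$. Hence $\mathbb E(\ell-\lambda)_+\ge\delta/2$ and $\mathbb E(\ell-\lambda)^2\le9\delta^2/4$. ∎

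## B Proof of Lemma 7

Every $\Phi\in\Pi_3$ satisfies $\Phi'(0)-\Phi'(1)=8\Phi(\frac12)$. Taking $\lambda=\frac12$ gives $2\le\kappa_3\le\kappa_2\le2$.

Put $\kappa=6-2\sqrt5$, so that $\kappa^2=12\kappa-16$.

**The lower bound on $\kappa_4$.** Let $v=3-\sqrt5$ and $\lambda=(7-3\sqrt5)/2$. Then
$$2v=\kappa,\qquad3v^2=\kappa(1+\lambda),\qquad4v^3=\kappa(1+\lambda+\lambda^2).$$
These equations verify, on the basis $a-a^2,\ a-a^3,\ a-a^4$ of $\Pi_4$, the identity
$$\Phi'(0)-\Phi'(v)=\kappa\,\frac{\Phi(\lambda)}{\lambda(1-\lambda)}.$$
If $\Phi\ge G_\lambda$, the right side is at least $\kappa$.

**The upper bound on $\kappa_4$.** By symmetry assume $\lambda\le\frac12$, and take
$$\Phi(a)=a(1-a)\Big(1-\frac{(a-\lambda)^2}{1-\lambda}\Big).$$
It majorizes $G_\lambda$, because
$$\Phi(a)-G_\lambda(a)=\begin{cases}a(\lambda-a)\Big(1-\frac{(1-a)(\lambda-a)}{1-\lambda}\Big),&a\le\lambda,\\[2mm](1-a)(a-\lambda)\Big(1-\frac{a(a-\lambda)}{1-\lambda}\Big),&a\ge\lambda.\end{cases}$$
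We must show that $\operatorname{osc}D\le\kappa(1-\lambda)$, where
$$D(a)=(1-\lambda)(\Phi'(0)-\Phi'(a))=2(1-3\lambda-\lambda^2)a+3(1+2\lambda)a^2-4a^3.$$

We have $D'(\frac12)=2-2\lambda^2>0$ and $D'(1)=-2(1-\lambda)(2-\lambda)<0$. So $D'$ has roots $a_-<\frac12<a_+<1$. Since $D(1)=1-2\lambda^2>0=D(0)$, the maximum of $D$ on $[0,1]$ is at $a_+$ and the minimum is at $\max(a_-,0)$.

Suppose that $\lambda\le0.3$. Then $D'(0)>0$, so $\operatorname{osc}D=D(a_+)$. View
$$\kappa(1-\lambda)-D(a)=2a\lambda^2+(6a-6a^2-\kappa)\lambda+(\kappa-2a-3a^2+4a^3)$$
as a quadratic in $\lambda$. Its discriminant is $(2a-\kappa)^2(a^2-(12-\kappa)a+1)$, which is nonpositive for $a\in[\frac12,1]$. Hence $D(a_+)\le\kappa(1-\lambda)$.

Suppose that $0.3\le\lambda\le0.5$. Then
$$\operatorname{osc}D\le D(a_+)-D(a_-)=2(a_+-a_-)^3=2\Big(\frac{11}{12}-\lambda+\frac{\lambda^2}3\Big)^{3/2}.$$
The right side is convex in $\lambda$. It is less than $1.05<0.7\kappa$ at $\lambda=0.3$, and less than $0.71<0.5\kappa$ at $\lambda=0.5$. So it is at most $\kappa(1-\lambda)$ on the whole interval. ∎
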